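\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\V{{\mathcal V}}
\def\A{{\mathcal A}}
\def\one{{\mathbf 1}}
\def\Id{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\detp}{{\det}_{+}}

\begin{document}

\title{Sharp Bounds for the Expected Number and Height Tail of Local Maxima of Stationary Gaussian Fields in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among all smooth, centered, unit-variance stationary Gaussian fields on $\R^3$ with a given nonsingular gradient covariance, the linear image of Berry's random wave has the smallest expected number of local maxima. Above an absolute level, the tail of its peak height distribution dominates that of every such field. We also obtain an explicit, asymptotically sharp peak $p$-value that holds at all nonnegative levels without knowledge of the covariance. The results extend to fields on three-dimensional manifolds whose induced metric has nonnegative curvature. In other dimensions we prove that the random wave is a local minimizer.
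\end{abstract}

{\bf Keywords:} Local maxima; height distribution; anisotropic Gaussian field; random wave; sharp inequality; sphere.

\section{Introduction}
The expected number and the height distribution of local maxima are well understood for isotropic Gaussian fields. See Bardeen et al.\ (1986) and Cheng and Schwartzman (2015b) for closed forms in low dimension, and Cheng and Schwartzman (2018), Aza\"is and Delmas (2022) and Kuriki et al.\ (2026) for arbitrary dimension. The height distribution supplies the $p$-values in the peak detection method of Cheng and Schwartzman (2017). Since the noise in an image need not be isotropic, one would like to know what these formulae say about other fields.

The height distribution is unchanged by a diffeomorphism of the domain [Cheng and Schwartzman (2020)]. Further exact results concern the line, surfaces and scale space; see Longuet-Higgins (1957), Cheng (2025), Zhao et al.\ (2025) and Cheng et al.\ (2026). For a stationary field on $\R^3$, however, the answer depends on fifteen fourth-order spectral moments, and the Gaussian orthogonal ensemble (GOE) is no longer available.

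We show that the isotropic formulae nevertheless control the whole stationary class. They involve a parameter $\kappa$ with $\kappa^2\le5/3$ in three dimensions, and the endpoint $\kappa^2=5/3$, which corresponds to the random wave of Berry (1977), is extremal. Let $f$ be a $C^3$, centered, unit-variance stationary Gaussian field on $\R^3$ with nonsingular $\Lambda={\rm Cov}(\nabla f)$. Let $M(f)$ be its number of local maxima in the unit cube, and let $F(u)$ be the probability that a local maximum exceeds $u$. Theorems \ref{Thm:number} and \ref{Thm:height} give
\[
\E\{M(f)\}\ge\frac{29-6\sqrt6}{40\sqrt5\,\pi^2}\sqrt{\det\Lambda},
\qquad
F(u)\le\frac{10\sqrt5}{29-6\sqrt6}\,(u^2+2)e^{-u^2/2}\quad(u\ge0).
\]
Neither constant can be improved, and we find all cases of equality in the first bound. Moreover, for $u$ above an absolute constant $u_0$, the maximum of $F(u)$ over all these fields is attained by the random wave. We do not compute $u_0$. Theorem \ref{Thm:curved} replaces stationarity by a curvature condition and shows that random spherical harmonics are minimizers on $\mathbb S^3$. In dimension four and higher we obtain only a local statement, Proposition \ref{Prop:local}.

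The main step is an inequality for traceless Gaussian $3\times3$ matrices, Theorem \ref{Thm:matrix}. Its $2\times2$ analogue follows from convexity, because the spectrum is then determined by the norm. For $3\times3$ matrices the determinant is a second invariant. We split off a Gaussian function of the norm, whose mean increases under anisotropy, and prove that this gain exceeds whatever the remaining terms can lose.

\section{Preliminary Gaussian Matrix Inequalities}
For a symmetric matrix $H$, let $\detp H=\det H$ if $H$ is positive definite and $\detp H=0$ otherwise. Write $|H|^2=\tr H^2$, and let $\phi$ be the standard Gaussian density.

Let $\V$ be the five-dimensional Euclidean space of traceless symmetric $3\times3$ matrices. We write $\Id$ for the identity operator on $\V$ and $\|\cdot\|$ for the Hilbert--Schmidt norm of operators. The action of $O(3)$ on $\V$ by conjugation is irreducible. Thus an invariant vector is zero and an invariant symmetric operator is a multiple of $\Id$; we refer to these two facts as \emph{invariance}.

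Under $\E_\Sigma$, the matrix $W\in\V$ is centered Gaussian with covariance operator $\Sigma$. We abbreviate $\E_{a\Id}$ to $\E_a$ and define
\[
G(W)=\int_{-\infty}^\infty\detp(xI-W)\,e^{-x^2/2}dx,\qquad P(a)=\E_a\{G(W)\}.
\]

\begin{lemma}\label{Lem:P}
For $0\le a<3$ and $b=2a/3$,
\begin{equation}\label{Eq:P}
P(a)=(1+b)^{3/2}-\frac{27b}{8(1+b)^{3/2}}+\Big(\frac12-b\Big)\sqrt{4+b}.
\end{equation}
In particular,
\begin{equation}\label{Eq:Pstar}
P_*:=P(\tfrac65)=\frac{29-6\sqrt6}{10\sqrt5}\approx0.639652,\qquad
\tfrac65P'(\tfrac65)=\frac{166-99\sqrt6}{60\sqrt5}\approx-0.570194.
\end{equation}
\end{lemma}
\begin{proof}
Normalize the GOE to have diagonal variance one, and let $\lambda_4$ be the largest eigenvalue of a $4\times4$ GOE matrix. For $\gamma>0$, the centered case of Lemma 2.4 in Cheng and Schwartzman (2015b) states that
\[
\mathcal L(\gamma):=\E\{e^{(1/2-\gamma)\lambda_4^2}\}
=\frac{12\gamma^3+12\gamma^2+3\gamma+2}{8\sqrt2\,\gamma^2(2\gamma+1)^{3/2}}
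+\frac{(1-2\gamma)\sqrt{\gamma+1}}{4\sqrt2\,\gamma^2}.
\]
Let $Z$ be a $3\times3$ GOE matrix. Comparing the two eigenvalue densities, as in Fyodorov (2004), shows that $\lambda_4$ has density $2^{-1/2}e^{-y^2/2}\E\{\detp(yI-Z)\}$. Hence, for an independent $Y\sim\mathcal N(0,\frac1{2\gamma})$,
\[
\E\{\detp(YI-Z)\}=\sqrt{2\gamma/\pi}\,\mathcal L(\gamma).
\]
If $a=6\gamma/(3+2\gamma)$, then $\sqrt a\,(YI-Z)=XI-W$ with independent $X\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,a\Id)$. Therefore $P(a)=2\sqrt\gamma\,a^{3/2}\mathcal L(\gamma)$, which is \eqref{Eq:P}. The value $P(0)=2$ is immediate.
\end{proof}

For $W\ne0$, define $\rho>0$ and $\tau$ by $|W|^2=6\rho^2$ and $\det W=2\rho^3\tau$. The eigenvalues of $W$ are $2\rho\cos(\theta+2\pi i/3)$, $i=0,1,2$, where $\tau=\cos3\theta$. Their Vandermonde product is proportional to $\rho^3|\sin3\theta|$. So under $\E_a$, the variable $\tau$ is uniform on $[-1,1]$ and independent of $\rho^2\sim a\chi_5^2/6$. This fact is familiar in cosmology [cf.\ Pogosyan et al.\ (2009)].

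Put $y(z)=(z^3-3z)/2$, an increasing function on $[1,\infty)$. Since $\rho$ lies between the two largest eigenvalues,
\begin{equation}\label{Eq:det}
\detp(\rho zI-W)=2\rho^3\,(y(z)-\tau)_+\one_{\{z\ge1\}}.
\end{equation}

\begin{lemma}\label{Lem:split}
There is a rotation invariant function $r\ge0$ such that
\[
\frac{G(W)+G(-W)}2=2e^{-|W|^2/4}+q(W)+r(W),\qquad q(W)=\frac{(\det W)^2}{2|W|^2}\,e^{-|W|^2/4},
\]
where $q(0)=r(0)=0$. Moreover,
\begin{equation}\label{Eq:qr}
q(W)+r(W)=\rho^4\int_1^2(|\tau|-|y(z)|)_+\,e^{-\rho^2z^2/2}dz.
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{Eq:det} and the identity $(y-\tau)_++(y+\tau)_+=2y_++(|\tau|-|y|)_+$. The first term contributes
\[
\int_{\sqrt3\rho}^\infty x(x^2-3\rho^2)e^{-x^2/2}dx=2e^{-3\rho^2/2},
\]
and the second contributes the right side of \eqref{Eq:qr}. In the variable $y$, the latter is
\[
\rho^4\int_{-1}^1(|\tau|-|y|)_+\,\psi(y)dy,\qquad \psi(y)=\frac{2e^{-\rho^2z^2/2}}{3(z^2-1)}.
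\]
Now $z^2$ is concave in $y$, because its derivative $4z/(3z^2-3)$ decreases. Since $\psi$ is a decreasing convex function of $z^2$, it is convex in $y$. By Jensen's inequality the last expression is at least $\rho^4\tau^2\psi(0)=q(W)$.
\end{proof}

\begin{lemma}\label{Lem:moments}
Let $0<a\le6/5$, $\eta=a/(2+a)$ and $\nu=\eta^2(1-\eta)^{5/2}$. Then $P'(a)\le-1/3$ and
\[
\E_a\{q\}=\frac{35}{81}\nu,\quad
\E_a\{q+r\}\le\Big(\frac{11}{24}+\frac\eta7\Big)\nu,\quad
\E_a\{r\}\le\frac\nu{12},\quad
\frac{\E_a\{r|W|^2\}}{5a}\le\frac3{20}\nu.
\]
\end{lemma}
\begin{proof}
Note that $\eta\le3/8$. From the $\chi_5^2$ density, $\E_a\{e^{-|W|^2/4}\}=(1-\eta)^{5/2}$ and
\[
\E_a\{\rho^4e^{-\rho^2z^2/2}\}=\tfrac{35}9\,\nu\,(1-\eta+\eta z^2/3)^{-9/2}.
\]
As $q=\frac13\tau^2\rho^4e^{-3\rho^2/2}$, this gives $\E_a\{q\}$. Averaging \eqref{Eq:qr} gives $\E_a\{q+r\}=\nu k(\eta)$, where
\[
k(\eta)=\frac{35}{18}\int_1^2(1-|y(z)|)^2\,(1-\eta+\eta z^2/3)^{-9/2}dz
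\]
is convex. Since $\int_1^2|y|\,dz=5/8$ and $\int_1^2y^2dz=17/35$, we have $k(0)=11/24$. Using $a\,d\eta/da=\eta(1-\eta)$, we get
\begin{equation}\label{Eq:Pk}
\begin{split}
P(a)&=2(1-\eta)^{5/2}+\nu k,\\
aP'(a)&=-5\eta(1-\eta)^{5/2}+\nu\big[(2-\tfrac92\eta)k+\eta(1-\eta)k'\big].
\end{split}
\end{equation}
Inserting \eqref{Eq:Pstar} and $(5/8)^{5/2}\approx0.308816$ yields $k(3/8)=0.507\ldots$ and $k'(3/8)=0.192\ldots$. By convexity, $k\le11/24+\eta/7$ and $k'\le1/5$ on $[0,3/8]$. In particular $R:=k-35/81\le1/12$, and \eqref{Eq:Pk} gives $P'(a)\le-2(1-\eta)^{7/2}\le-1/3$.

Finally, differentiating the Gaussian density in $a$ and using $\E_a\{r\}=\nu R$,
\[
\frac{\E_a\{r|W|^2\}}{5a}=\nu R+\frac{2a}5\frac{d(\nu R)}{da}
=\nu(1-\eta)\Big(\frac95R+\frac25\eta k'\Big)\le\frac3{20}\nu.\qedhere
\]
\end{proof}

\begin{theorem}\label{Thm:matrix}
Let $\Sigma$ be a covariance operator on $\V$, possibly singular, with $\tr\Sigma=5a\le6$. Then
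\[
\E_\Sigma\{G(W)\}\ge P(a)+10^{-4}\|\Sigma-a\Id\|^2.
\]
\end{theorem}
\begin{proof}
We may assume $a>0$. Write the eigenvalues of $\Sigma$ as $a(1+t_i)$, so that $\sum_it_i=0$ and $-1\le t_i\le4$. Let $w_1,\dots,w_5$ be the coordinates of $W$ in an orthonormal eigenbasis. Keep $\eta$, $\nu$ and $R=\E_a\{r\}/\nu$ from Lemma \ref{Lem:moments}, and put $j(t)=t-\log(1+t)$. Note that $j(t)/t^2=\int_0^1s(1+st)^{-1}ds$ is decreasing. Since $W$ and $-W$ have the same law, it suffices to estimate the three terms in Lemma \ref{Lem:split}.

\emph{Step 1: the Gaussian term.} We have $\E_\Sigma\{e^{-|W|^2/4}\}=(1-\eta)^{5/2}\exp[\frac12\sum_ij(\eta t_i)]$. Therefore
\begin{equation}\label{Eq:gain}
\E_\Sigma\{2e^{-|W|^2/4}\}-\E_a\{2e^{-|W|^2/4}\}\ge\nu\sum_i\eta^{-2}j(\eta t_i).
\end{equation}

\emph{Step 2: the term $q$.} Write $\det W=\sum C_{ikl}w_iw_kw_l$ with $C$ a symmetric tensor. By invariance, $\sum_kC_{ikk}=0$ and $\sum_{k,l}C_{ikl}^2=|C|^2/5$ for each $i$. If the $w_i$ are independent centered Gaussians with variances $d_i$, then Wick's formula and the weighted arithmetic-geometric mean inequality give
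\[
\E\{(\det W)^2\}=6\sum_{i,k,l}C_{ikl}^2d_id_kd_l+9\sum_id_i\Big(\sum_kC_{ikk}d_k\Big)^2\ge6|C|^2\prod_id_i^{3/5}.
\]
Equality holds when all $d_i$ agree. Since $q=\frac14\int_{1/2}^\infty(\det W)^2e^{-s|W|^2/2}ds$, we apply this with covariance $\Sigma(\Id+s\Sigma)^{-1}$ to obtain
\[
\E_\Sigma\{q\}\ge\frac32|C|^2(\det\Sigma)^{3/5}\int_{1/2}^\infty\det(\Id+s\Sigma)^{-11/10}ds,
\]
with equality for $\Sigma=a\Id$. As $\det(\Id+s\Sigma)\le(1+sa)^5$, it follows that
\[
\E_\Sigma\{q\}\ge\E_a\{q\}\prod_i(1+t_i)^{3/5}=\E_a\{q\}\prod_ie^{-3j(t_i)/5}.
\]
Each factor in the last product lies in $[0,1]$, so
\begin{equation}\label{Eq:lossq}
\E_a\{q\}-\E_\Sigma\{q\}\le\frac{35}{81}\nu\sum_i\big(1-e^{-3j(t_i)/5}\big).
\end{equation}

\emph{Step 3: the term $r$.} Suppose first that $\Sigma$ is nonsingular. Because $\prod_i(1+t_i)\le1$, the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,a\Id)$ is at least
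\[
1+\frac1{2a}\sum_i\frac{t_i}{1+t_i}w_i^2.
\]
By invariance, $\E_a\{rw_i^2\}=\E_a\{r|W|^2\}/5$. Also $\sum_it_i/(1+t_i)=-\sum_it_i^2/(1+t_i)$. Hence Lemma \ref{Lem:moments} shows that $\E_a\{r\}-\E_\Sigma\{r\}\le\frac3{40}\nu\sum_it_i^2/(1+t_i)$. For every $\Sigma$ the same difference is at most $\nu R$, since $r\ge0$. Thus in all cases
\begin{equation}\label{Eq:lossr}
\E_a\{r\}-\E_\Sigma\{r\}\le\nu\sum_i\min\Big\{R,\ \frac{3t_i^2}{40(1+t_i)}\Big\}.
\end{equation}

\emph{Step 4: comparison.} We claim that for all $t\ge-1$,
\begin{equation}\label{Eq:scalar}
\frac{35}{81}\big(1-e^{-3j(t)/5}\big)+\min\Big\{R,\ \frac{3t^2}{40(1+t)}\Big\}\le0.98\,\eta^{-2}j(\eta t).
\end{equation}
For $t\ge0$ we have $t^2/(1+t)\le2j(t)$ and $j(t)\le\eta^{-2}j(\eta t)$. The claim then follows from $7/27+3/20<0.98$.

Let $t=-z$ with $0<z\le1$. The power series $v(z)=1-(1-z)e^z$ and $1-(1-v)^{3/5}$ have nonnegative coefficients. The same is therefore true of their composition
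\[
1-e^{-3j(-z)/5}=\tfrac3{10}z^2+\tfrac15z^3+\cdots,
\]
whose coefficients sum to one. So the first term in \eqref{Eq:scalar} is at most $z^2p(z)$, where
\[
p(z)=\frac{35}{81}\Big(\frac3{10}+\frac z5+\frac{z^2}2\Big),\qquad p(5/8)<0.27.
\]
The right side of \eqref{Eq:scalar} is at least $z^2(0.49+0.3\,\eta z)$. If $z\le5/8$, the minimum is at most $z^2/5$, and the claim follows. On $[5/8,1]$ it is enough to show that
\[
p(z)+R/z^2\le0.49+0.3\,\eta z.
\]
The left side is convex, so only the endpoints need checking. At $z=5/8$ it is less than $0.27+0.22$. At $z=1$ it equals $35/81+R\le11/24+\eta/7$. This proves \eqref{Eq:scalar}.

Combining \eqref{Eq:gain}--\eqref{Eq:scalar}, and using $j(t)\ge t^2/4$ for $t\le3/2$, we conclude that
\[
\E_\Sigma\{G\}-P(a)\ge\frac\nu{200}\sum_it_i^2=\frac{(1-\eta)^{9/2}}{800}\|\Sigma-a\Id\|^2.
\]
Since $(5/8)^{9/2}>0.12$, the theorem follows.
\end{proof}

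We next reduce a general Hessian to the form $XI-W$. The method of optimizing over matrices of determinant one is borrowed from operator scaling [cf.\ Gurvits (2004)]. Call $(\zeta,H)$ a \emph{normalized pair} if $\zeta\in\R$ and the symmetric $N\times N$ matrix $H$ are jointly centered Gaussian, with $\E\{\zeta^2\}=1$ and $\E\{\zeta H\}=I$. We write $\adj$ for the adjugate matrix.

\begin{lemma}\label{Lem:normal}
For every normalized pair there are a positive definite matrix $B$ with $\det B=1$ and a number $m\ge\tr B/N\ge1$ such that
\[
B^{1/2}HB^{1/2}=m(XI-W),
\]
where $X\sim\mathcal N(0,1)$ and $W$ is traceless and independent of $X$. We have $m=1$ if and only if $\tr H=N\zeta$, and then $B=I$ and $X=\zeta$. If $N=3$ and $W$ has covariance $\Sigma$, then
\begin{equation}\label{Eq:trace}
\tr\Sigma=6-2m^{-2}\tr\big(B^{-1}\E\{\adj H\}\big).
\end{equation}
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, the standard deviation of $\tr(BH)$ is at least $\E\{\zeta\tr(BH)\}=\tr B$. It therefore attains a minimum $Nm$ over positive definite $B$ with $\det B=1$. For a minimizer $B$, put $\widetilde H=B^{1/2}HB^{1/2}$ and $X=\tr\widetilde H/(Nm)$.

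Differentiating along $B^{1/2}e^{sS}B^{1/2}$, with $S$ symmetric and traceless, gives $\E\{X\tr(S\widetilde H)\}=0$. So $X$ is independent of the traceless part of $\widetilde H$. The statement about $m=1$ follows from the equality cases in $Nm\ge\tr B\ge N$. For \eqref{Eq:trace}, take expectations in
\[
3X^2-\tfrac12|W|^2=\tr\adj(XI-W)=m^{-2}\tr(B^{-1}\adj H).\qedhere
\]
\end{proof}

For a normalized pair with $N=3$, define
\begin{equation}\label{Eq:F}
F(u)=\frac{\E\{\detp H\,\one_{\{\zeta>u\}}\}}{\E\{\detp H\}}.
\end{equation}
The \emph{wave pair} is $(X,XI-W)$ with independent $X\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,\Sigma_*)$, where $\Sigma_*=\frac65\Id$. We denote its function \eqref{Eq:F} by $F_*$.

\begin{lemma}\label{Lem:tail}
Let $(\zeta,H)$ be a normalized pair with $N=3$ and $\E\{\adj H\}$ positive semidefinite. Then for $u\ge0$,
\begin{equation}\label{Eq:tails}
F(u)\le P_*^{-1}(u^2+2)e^{-u^2/2},\qquad F_*(u)\ge P_*^{-1}(u^2-1)e^{-u^2/2}.
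\end{equation}
Moreover, there is an absolute constant $u_0$ such that $F(u)<F_*(u)$ for all $u\ge u_0$, unless $(\zeta,H)$ has the law of the wave pair.
\end{lemma}
\begin{proof}
Below, $c$ and $C$ are positive absolute constants. Apply Lemma \ref{Lem:normal} and put $a=\tr\Sigma/5$, so that $a\le6/5$ by \eqref{Eq:trace}. Then
\[
F(u)=\frac{\sqrt{2\pi}\,\A(u)}{\E_\Sigma\{G\}},\qquad \A(u)=\E\{\detp(XI-W)\one_{\{\zeta>u\}}\}.
\]
Write $\A_*$ for $\A$ in the case of the wave pair. By Theorem \ref{Thm:matrix} and the bound $P'\le-1/3$,
\begin{equation}\label{Eq:den}
\E_\Sigma\{G\}\ge P_*(1+c\varepsilon),\qquad\varepsilon=\tfrac65-a+\|\Sigma-a\Id\|^2.
\end{equation}

\emph{Step 1: proof of \eqref{Eq:tails}.} We have $\detp(XI-W)\le X_+^3$. Among events of a given probability, an upper tail of $X$ maximizes the integral of $X_+^3$. Hence
\[
\A(u)\le\E\{X^3\one_{\{X>u\}}\}=(u^2+2)\phi(u).
\]
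For $x\ge0$, \eqref{Eq:det} shows that the average of $\detp(xI-W)$ and $\detp(xI+W)$ is at least $x^3-3\rho^2x$. As $\E_{6/5}\{\rho^2\}=1$,
\begin{equation}\label{Eq:Astar}
\A_*(u)\ge\int_u^\infty(x^3-3x)\phi(x)dx=(u^2-1)\phi(u).
\end{equation}

\emph{Step 2: pairs far from the wave pair.} Put $L=\E\{\zeta(XI-W)\}=B/m$ and $\alpha=\E\{\zeta X\}=\tr L/3\in(0,1]$. Let
\[
\delta=\sqrt{1-\alpha^2},\qquad d=\varepsilon+\delta^2.
\]
Then $\det L\le\alpha^3\le1-\delta^2$, and $d=0$ only for the wave pair. Regressing $X$ on $\zeta$ gives, for $u\ge1$,
\[
\A(u)\le\E\{X_+^3\one_{\{\zeta>u\}}\}\le(\alpha^3u^2+Cu)\phi(u).
\]
By \eqref{Eq:den},
\[
F(u)\le P_*^{-1}\Big(\frac{1-\delta^2}{1+c\varepsilon}\,u^2+Cu\Big)e^{-u^2/2}.
\]
So for each $d_0>0$ there is a level, depending only on $d_0$, above which $F<F_*$ for all pairs with $d\ge d_0$.

\emph{Step 3: pairs close to the wave pair.} We show that if $d_0$ is small enough, then for $d\le d_0$ and $u\ge1$,
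\begin{equation}\label{Eq:num}
\A(u)\le\A_*(u)-\delta^2(u^2-1)\phi(u)+Cd\,\phi(u).
\end{equation}
This will finish the proof. Indeed, by \eqref{Eq:Astar} it implies $\A(u)<(1+c\varepsilon)\A_*(u)$ whenever $d>0$ and $\min\{c,1\}(u^2-1)>C$, and then \eqref{Eq:den} gives $F(u)<F_*(u)$.

Write $\detp=\det+D$, and correspondingly $\A=\A_1+\A_2$. The conditional mean of $\det(XI-W)$ given $\zeta=x$ is an odd cubic with leading coefficient $\det L$. Gaussian integration by parts gives $\E\{\zeta\det(XI-W)\}=\tr(LJ)$, where $J=\E\{\adj(XI-W)\}$. The cubic is therefore $\det L\,(x^3-3x)+\tr(LJ)\,x$. The matrix $J$ is positive semidefinite with trace $3-5a/2$, and $L\le3I$. Thus
\[
\A_1(u)=\big[\det L\,(u^2-1)+\tr(LJ)\big]\phi(u)\le\big[(1-\delta^2)(u^2-1)+Cd\big]\phi(u),
\]
with equality for the wave pair. It remains to prove that $\A_2(u)$ differs from its value for the wave pair by at most $Cd\,\phi(u)$.

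Write $\zeta=\alpha X+\delta\xi$, where $\xi\sim\mathcal N(0,1)$ and $(\xi,W)$ is independent of $X$. Then
\[
\A_2(u)=\E\{h(Y,W)\},\qquad Y=\frac{u-\delta\xi}\alpha,\qquad h(y,w)=\int_y^\infty D(xI-w)\phi(x)dx.
\]
The function $D$ is locally Lipschitz and positively homogeneous of degree three, and $h(y,w)=0$ for $y\ge|w|$. Consequently
\begin{equation}\label{Eq:h}
|h(u,w)|+u|h_y(u,w)|\le C|w|^4\phi(u)\qquad(u\ge1),
\end{equation}
and $|h_{yy}(y,w)|\le C(1+|y|+|w|)^4\phi(y)$ for almost every $y$.

We expand $h(Y,W)$ about $u$. We may assume $\alpha\ge1/2$, so that $Y\ge u-2\delta|\xi|$. The Taylor remainder vanishes unless $u\le V:=1+|W|+2|\xi|$. In that case $|Y-u|\le3\delta V$, and for $y$ between $u$ and $Y$,
\[
\phi(y)\le\phi(u)e^{u(u-y)}\le\phi(u)e^{\delta V^2}.
\]
The remainder is thus at most $C\delta^2V^6e^{\delta V^2}\phi(u)$. Since $\E\{|W|^2\}\le6$, its mean is at most $C\delta^2\phi(u)$ for small $d_0$. Using \eqref{Eq:h} and $1/\alpha-1\le2\delta^2$, we arrive at
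\begin{equation}\label{Eq:A2}
\A_2(u)=\E_\Sigma\{h(u,W)\}-\frac\delta\alpha\big\langle\beta,\E_\Sigma\{h_y(u,W)W\}\big\rangle+O(\delta^2\phi(u)).
\end{equation}
Here $\E\{\xi\,|\,W\}=\langle\beta,W\rangle$, and $|\beta|\le C$ because $\langle\beta,\Sigma\beta\rangle\le1$ and $\|\Sigma-\Sigma_*\|\le C\sqrt d$.

Consider the two expectations in \eqref{Eq:A2} as functions of $\Sigma$ near $\Sigma_*$. Differentiating the Gaussian density and using \eqref{Eq:h}, we see that their first two derivatives are $O(\phi(u))$. By invariance, the gradient of the first at $\Sigma_*$ is a multiple of $\Id$. So it differs from its value at $\Sigma_*$ by at most
\[
C\big(|\tr\Sigma-6|+\|\Sigma-\Sigma_*\|^2\big)\phi(u)\le Cd\,\phi(u).
\]
By invariance again, the second vanishes at $\Sigma_*$, so it is $O(\sqrt d\,\phi(u))$. Since $\delta\le\sqrt d$, this proves \eqref{Eq:num}.
\end{proof}

\section{Stationary Gaussian Random Fields on Euclidean Space}
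Throughout this section, $\{f(t):t\in\R^N\}$ satisfies the following condition.
\begin{itemize}
\item[({\bf S})] $f$ is a centered, unit-variance stationary Gaussian field with $C^3$ sample paths, and $\Lambda={\rm Cov}(\nabla f(0))$ is nonsingular.
\end{itemize}
Let $M(f)$ be the number of local maxima of $f$ in $(0,1)^N$, and let $M_u(f)$ be the number of those with height above $u$. The gradient at a point is independent of the value and the Hessian there. The Kac--Rice formula [Aza\"is and Wschebor (2009), Theorems 6.2 and 6.4 and Proposition 6.5] therefore gives
\begin{equation}\label{Eq:KR}
\E\{M_u(f)\}=\frac{\sqrt{\det\Lambda}}{(2\pi)^{N/2}}\,\E\{\detp H\,\one_{\{f(0)>u\}}\},\qquad H=-\Lambda^{-1/2}\nabla^2f(0)\Lambda^{-1/2}.
\end{equation}
The height distribution of local maxima is $F(u)=\E\{M_u(f)\}/\E\{M(f)\}$; see Cheng and Schwartzman (2015a) for its meaning as a conditional probability. It agrees with \eqref{Eq:F}.

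Let $\mu$ be the spectral measure of $f(\Lambda^{-1/2}\,\cdot\,)$. Then $(f(0),H)$ is a normalized pair and
\begin{equation}\label{Eq:sym}
\E\{H_{ij}H_{kl}\}=\int\omega_i\omega_j\omega_k\omega_l\,\mu(d\omega).
\end{equation}
This tensor is symmetric in all four indices. Hence every $2\times2$ minor of $H$ has mean zero, and $\E\{\adj H\}=0$ when $N=3$.

We say that $f$ is \emph{of wave type} if $\mu$ is supported on the sphere $|\omega|^2=N$ and has the same fourth moments as the uniform measure on that sphere, namely
\begin{equation}\label{Eq:Qstar}
Q^*_{ijkl}=\frac N{N+2}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{equation}
The uniform measure itself gives the random wave. For $N=3$, another example is given by equal masses at the vertices of a regular icosahedron. In this dimension, $f$ is of wave type exactly when $(f(0),H)$ has the law of the wave pair.

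\begin{theorem}\label{Thm:number}
Let $N=3$ and let $f$ satisfy $({\bf S})$. Then
\[
\E\{M(f)\}\ge\frac{29-6\sqrt6}{40\sqrt5\,\pi^2}\sqrt{\det\Lambda},
\]
with equality if and only if $f$ is of wave type.
\end{theorem}
\begin{proof}
Apply Lemma \ref{Lem:normal} to $(f(0),H)$. By \eqref{Eq:trace}, $\tr\Sigma=6$. Since $\detp H=m^3\detp(XI-W)$, \eqref{Eq:KR} and Theorem \ref{Thm:matrix} give
\[
\E\{M(f)\}=\frac{\sqrt{\det\Lambda}}{4\pi^2}\,m^3\,\E_\Sigma\{G\}
\ge\frac{\sqrt{\det\Lambda}}{4\pi^2}\,m^3\big(P_*+10^{-4}\|\Sigma-\Sigma_*\|^2\big).
\]
The bound follows from $m\ge1$. Equality holds exactly when $m=1$ and $\Sigma=\Sigma_*$, that is, for the wave pair.
\end{proof}

\begin{theorem}\label{Thm:height}
Let $N=3$ and let $f$ satisfy $({\bf S})$. Then for all $u\ge0$,
\begin{equation}\label{Eq:pvalue}
F(u)\le\frac{10\sqrt5}{29-6\sqrt6}\,(u^2+2)e^{-u^2/2},
\end{equation}
and the constant cannot be lowered. Moreover, there is an absolute constant $u_0$ such that $F(u)\le F_*(u)$ for all $u\ge u_0$, where $F_*$ is the height distribution of the random wave. At any such $u$, equality holds if and only if $f$ is of wave type.
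\end{theorem}
\begin{proof}
Apply Lemma \ref{Lem:tail} to $(f(0),H)$. Sharpness of the constant follows from the second inequality in \eqref{Eq:tails} by letting $u\to\infty$.
\end{proof}

\begin{remark}
The bound \eqref{Eq:pvalue} is a valid $p$-value that requires no estimate of the correlation function, and it loses little at the usual significance levels. By \eqref{Eq:tails}, $F(3.5)<0.05$ for every field on $\R^3$ satisfying $({\bf S})$, whereas $F_*(3.4)>0.05$.
\end{remark}

\begin{remark}
The random wave does not minimize every count of critical points. Let $N=3$ and $\Lambda=I$. If $\tr H=3f(0)$, then the density of critical values at height zero, per unit volume, is $(2\pi)^{-2}\E\{|\det W|\}$, and only saddle points contribute to it. For the random wave,
\[
\E\{|\det W|\}=\E\{\rho^3\}=16\sqrt{2/(125\pi)}\approx1.14.
\]
If $\mu$ is uniform on $\{-1,1\}^3$, then $W$ has zero diagonal and independent standard entries above it, so $\E\{|\det W|\}=2(2/\pi)^{3/2}\approx1.02$.
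\end{remark}

In arbitrary dimension we have the following local version of Theorem \ref{Thm:number}.

\begin{proposition}\label{Prop:local}
Let $N\ge2$. There is a neighborhood of $Q^*$ with the following property. If $f$ satisfies $({\bf S})$ and its tensor \eqref{Eq:sym} lies in this neighborhood, then $\E\{M(f)\}/\sqrt{\det\Lambda}$ is at least its value for the random wave, with equality only if $f$ is of wave type.
\end{proposition}
\begin{proof}
In Lemma \ref{Lem:normal} we have $N\le\tr B\le Nm\le(\E\{(\tr H)^2\})^{1/2}$, and the last quantity is close to $N$. So $m$ is close to $1$ and $B$ is close to $I$. The covariance tensor of $XI-W$ is therefore $Q^*+T$, where $T$ is small and fully symmetric. Independence of $X$ and $W$ gives $\sum_iT_{iikl}=0$. As $m\ge1$, it suffices to show that
\[
\Psi(T)=\int\detp H\;p_T(H)\,dH
\]
has a strict local minimum at $0$ among such tensors, where $p_T$ is the Gaussian density with covariance $Q^*+T$. Since $Q^*$ is nondegenerate, $\Psi$ is smooth near $0$.

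Regard $T$ as a bilinear form on symmetric matrices, and let $T(\partial)$ be the associated second-order operator, so that $\partial_sp_{sT}=\frac12T(\partial)p_{sT}$. The tensor $T$ is a linear combination of tensors $\omega^{\otimes4}$, and $\det$ is affine in each direction $\omega\omega^\top$. Hence $T(\partial)\det=0$.

Let $\Gamma$ be the boundary of the positive definite cone, with surface measure $\sigma$. Almost every $H\in\Gamma$ has a one-dimensional kernel, spanned by a unit vector $v$. There the inner normal is $vv^\top$ and $\nabla\det=({\det}'H)\,vv^\top$, where ${\det}'H$ is the product of the nonzero eigenvalues. Writing $T(v)=T(vv^\top,vv^\top)$, Green's formula gives
\[
\frac d{ds}\Psi(sT)=\frac12\int_\Gamma T(v)\,({\det}'H)\,p_{sT}(H)\,d\sigma.
\]
This vanishes at $s=0$, because $T(v)$ has mean zero on the unit sphere.

Next, $T(\partial)p_0=a^{-2}T(H,H)\,p_0$ with $a=2N/(N+2)$. For $Hv=0$, the average of $T(H,H)$ over orthogonal conjugations fixing $v$ is a multiple of $(\tr H)^2+2|H|^2$, by the full symmetry of $T$. Taking $H=I-vv^\top$ shows that the multiple is $T(v)/(N^2-1)$. Therefore
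\[
\frac{d^2}{ds^2}\Psi(sT)\Big|_{s=0}=\frac1{4a^2(N^2-1)}\int_\Gamma T(v)^2\big[(\tr H)^2+2|H|^2\big]({\det}'H)\,p_0(H)\,d\sigma,
\]
which is positive for $T\ne0$.
\end{proof}

\begin{remark}
We conjecture that the conclusion of Proposition \ref{Prop:local} holds for all fields satisfying $({\bf S})$ in every dimension, and that in Theorem \ref{Thm:height} the inequality $F(u)\le F_*(u)$ holds for all $u$. Neither statement is proved here.
\end{remark}

\section{Gaussian Random Fields on the Sphere and Other Manifolds}
Let $f$ be a centered, unit-variance Gaussian field with $C^3$ sample paths on a smooth three-dimensional manifold. Assume that $g=\E\{df\otimes df\}$ is nondegenerate, and use this induced metric to define volume, curvature and covariant derivatives. Let $H$ be the matrix of $-\nabla^2f(t)$ in an orthonormal frame.

The map $t\mapsto f(t)$ is an isometric immersion into the unit sphere of $L^2$, and $\nabla^2f$ is its second fundamental form in $L^2$. Consequently $\nabla f(t)$ is independent of $(f(t),H)$, and the latter is a normalized pair. By the Gauss equation, for a unit vector $v$ the number $v^\top\E\{\adj H\}v$ is the sectional curvature of the plane $v^\perp$. See Adler and Taylor (2007), Section 12.2.

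By the Kac--Rice formula, the expected number of local maxima per unit volume at $t$ is $n(t)=(2\pi)^{-3/2}\E\{\detp H\}$, and their height distribution $F_t$ is given by \eqref{Eq:F}. For $0\le K\le1$, put $\mathcal P(K)=P(\frac65(1-K))$. By \eqref{Eq:P},
\[
\mathcal P(K)=\frac1{5\sqrt5}\left[(9-4K)^{3/2}-\frac{675(1-K)}{2(9-4K)^{3/2}}+(8K-3)\sqrt{6-K}\right].
\]

\begin{theorem}\label{Thm:curved}
Let $f$ be as above, and suppose that all sectional curvatures of $g$ at $t$ are at least $K$, where $0\le K\le1$. Then
\[
n(t)\ge\frac{\mathcal P(K)}{4\pi^2}.
\]
Equality holds if and only if $H=f(t)I-W$ with $W\sim\mathcal N(0,\frac65(1-K)\Id)$ in $\V$. Moreover, $F_t$ satisfies \eqref{Eq:pvalue} for $u\ge0$, and $F_t(u)\le F_*(u)$ for $u\ge u_0$.
\end{theorem}
\begin{proof}
The statements about $F_t$ follow from Lemma \ref{Lem:tail}. For the first statement, apply Lemma \ref{Lem:normal}. Since $\tr B^{-1}\ge3$, \eqref{Eq:trace} gives $\tr\Sigma\le6(1-K/m^2)$. As $P$ is strictly decreasing on $[0,6/5]$, Theorem \ref{Thm:matrix} yields
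\[
4\pi^2n(t)=m^3\,\E_\Sigma\{G\}\ge m^3\,\mathcal P(K/m^2).
\]
It remains to show that the right side is strictly increasing in $m\ge1$.

It equals $\sqrt{2\pi}\,\E\{\detp H_m\}$, where $H_m=mXI-W_m$ and $W_m\sim\mathcal N(0,\frac65(m^2-K)\Id)$ is independent of $X$. Increasing $m$ amounts to adding an independent Gaussian matrix whose covariance is a positive multiple of \eqref{Eq:Qstar}. By the icosahedral example, such a matrix is a sum of six independent centered Gaussian multiples of matrices $\omega\omega^\top$.

For fixed $H$, the function $s\mapsto\detp(H+s\omega\omega^\top)$ is the positive part of an affine function if $H$ is positive definite on $\omega^\perp$, and is zero otherwise. It is convex in both cases. Jensen's inequality thus shows that $m^3\mathcal P(K/m^2)$ is nondecreasing. Being analytic and unbounded, it is strictly increasing. Equality in the theorem therefore holds exactly when $m=1$ and $\Sigma=\frac65(1-K)\Id$.
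\end{proof}

\begin{proposition}\label{Prop:sphere}
Let $f$ be a centered, unit-variance $C^3$ Gaussian field on the unit sphere $\mathbb S^3$, not necessarily isotropic. Suppose that its derivative along every unit tangent vector has the same variance $\lambda\ge1$. Then the expected number of its local maxima on $\mathbb S^3$ is at least
\[
\tfrac12\lambda^{3/2}\,\mathcal P(1/\lambda).
\]
For $\lambda=\ell(\ell+2)/3$ with $\ell\ge1$ an integer, equality holds for the isotropic random spherical harmonic of degree $\ell$.
\end{proposition}
\begin{proof}
The metric $g$ is $\lambda$ times the round metric, so it has curvature $1/\lambda$ and volume $2\pi^2\lambda^{3/2}$. Integrating Theorem \ref{Thm:curved} gives the bound. For the random spherical harmonic, the eigenvalue equation reads $\tr H=3f$, so $m=1$. Isotropy makes $\Sigma$ a multiple of $\Id$, and \eqref{Eq:trace} identifies the multiple as $\frac65(1-1/\lambda)$.
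\end{proof}

\begin{remark}
For $\ell=1$ and $\ell=2$ the bound in Proposition \ref{Prop:sphere} equals $1$ and $2$. These are the numbers of local maxima on $\mathbb S^3$ of a generic linear form and a generic quadratic form, which gives an independent check of \eqref{Eq:P}.
\end{remark}

\end{document}
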